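# ON STRONGLY EFFICIENT EXPONENTIAL TWISTING FOR SAMPLE PATH LARGE DEVIATIONS WITH BOUNDED STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling for the sample paths of a walk in $\mathbf R^d$ with bounded steps. The steps are i.i.d., or have log-densities that are bounded and Lipschitz in the rescaled past. We show that sequential exponential twisting can keep every relative moment of the estimator bounded as the number of steps $n$ grows. This holds for the expectation of $e^{n\Phi}$, for every Lipschitz path functional $\Phi$. Under a large deviations principle, it also holds for every event that satisfies an interior cone condition near its most likely paths. Convexity, smoothness and uniqueness of the most likely path are not required. By contrast, we exhibit a convex event with a dominating point for which every mixture of deterministic twistings needs $\exp(cn^{1/3})$ samples. The main tool is a coupling that bounds the uniform distance between two walks in terms of relative entropy, with no dependence on $n$. The twisting parameters come from backward recursions whose computational cost we do not bound.

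*AMS subject classifications.* Primary 60F10, 65C05; secondary 60E15, 93E20.

*Key words and phrases.* Large deviations, importance sampling, bounded relative error, coupling.

## 1. Introduction and summary

Let $S_k=Z_1+\cdots+Z_k$ be a walk in $\mathbf R^d$, let $P_n$ be the law of its first $n$ steps, and let $X_n$ be the polygonal path through the points $(k/n,S_k/n)$. For a set $E$ of paths, write $P_n(E)$ for the probability that $X_n\in E$. To estimate this probability, or more generally the mean of a function $f\ge0$, importance sampling draws the steps from another law $Q$ and averages independent copies of $f\,dP_n/dQ$. Its accuracy is measured by the relative moments

$$m_\nu(f;Q)=\frac{\mathrm E_Q[(f\,dP_n/dQ)^\nu]}{(\mathrm E_{P_n}f)^\nu},\qquad \nu\ge2. \tag{1}$$

The sample size needed for a given relative variance is proportional to $m_2-1$, and $m_4$ governs the reliability of the sample variance. In the terminology of Sadowsky (1996), a sequence $Q_n$ is *$\nu$-efficient* if $\log m_\nu=o(n)$. It is *strongly efficient* if $m_2$ stays bounded. See L'Ecuyer, Blanchet, Tuffin and Glynn (2010) for the corresponding notions for higher moments.

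The conditional law given $E$ has $m_\nu=1$, so the problem is of interest only within a restricted family of sampling laws. The standard restriction is exponential twisting, which reweights the law of the $k$th step by $\exp(\alpha_k\cdot z)$. The twisting is *simple* if the $\alpha_k$ are deterministic, and *sequential* if they may depend on the earlier steps.

Sadowsky (1996) showed that simple twisting is $\nu$-efficient for all $\nu$ essentially only when $E$ has a dominating point. For one-dimensional level crossing, he proved that a sequential twisting is $\nu$-efficient under a saddle point condition on the boundary. The theory at this logarithmic level is now well developed. Glasserman and Wang (1997) gave counterexamples to the usual heuristics. Dieker and Mandjes (2005) and Guyader and Touchette (2020) sharpened the efficiency criteria. Dupuis and Wang (2004, 2007) used differential games to construct efficient sequential schemes for nonconvex problems.

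Strong efficiency is known in much more special situations. The classical one is the crossing of a constant level, simulated as in Siegmund (1976). The closest predecessor of this paper is Blanchet, Leder and Glynn (2009). They proved that an explicit sequential twisting is strongly efficient for $\{S_n/n\in A\}$, where the steps are i.i.d. and light tailed and $A$ is a sufficiently regular convex set. Vanden-Eijnden and Weare (2012) obtained vanishing error for small noise diffusions under smoothness conditions. Li, Reimann, Schorlepp and Stadler (2026) treat finite-dimensional Gaussian inputs with a smooth boundary and a unique nondegenerate minimizer, using control variates or a proposal outside the twisted family. All of these results draw on precise asymptotics for the quantity being estimated. Such asymptotics are not available for general sets of paths, and we know of no earlier strong efficiency theorem for them.

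We ask how much is lost by the restriction to exponential twisting. The ideal law of each step is an essentially arbitrary distribution, a twist has only $d$ parameters, and the mismatch has $n$ steps in which to accumulate. Nevertheless, for walks with bounded steps, only a constant factor is lost.

Theorem 1 gives one sequential twisting with all relative moments bounded, for any integrand $e^{n\Phi(X_n)}$ with $\Phi$ Lipschitz. The step law may be discrete, continuous or singular, and may depend on the past as in Condition A below. Theorem 2 gives the same conclusion for events satisfying a cone condition, when a large deviations principle holds. Theorem 3 gives it for the level sets of any Lipschitz functional, apart from a small set of levels. These theorems identify what the twisted family can achieve. They do not give a cheap way to compute the parameters.

The proof makes no attempt to approximate $P_n(E)$. We write the optimal $\nu$th moment in terms of an auxiliary law, and then couple a walk with that law to a second walk that stays uniformly close to it. The first step is a dynamic form of Lemma 6 of Sadowsky (1996), and its recursion is of the type used by Dupuis and Wang (2004). Coupling one step at a time to compare distance with entropy is the method of Marton (1996) and Talagrand (1996). The particular coupling, Lemma 1, appears to be new. A Brownian, mean square relative of Theorem 1 is the $L^2$-regularity theorem of Zhang (2004) for Lipschitz path functionals.

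Section 2 states the results. Section 3 gives examples and shows that simple twisting cannot replace sequential twisting. Section 4 contains the main proofs, and Section 5 discusses unbounded steps and implementation.

## 2. Presentation of results

Let $p$ be a probability measure on $\mathbf R^d$ whose support $\mathcal Z$ is compact and lies in no hyperplane. Let $R$ be the diameter of $\mathcal Z$, and let $\mathcal V$ be the interior of its convex hull. For two histories $\omega=(z_1,\dots,z_k)$ and $\omega'=(z_1',\dots,z_k')$, put

$$\varrho(\omega,\omega')=\max_{j\le k}\Big|\sum_{i\le j}(z_i-z_i')\Big|.$$

Let $\mathcal X$ be the space of continuous $x\colon[0,1]\to\mathbf R^d$ with $x(0)=0$, under the supremum norm. For histories of length $n$ we have $\varrho(\omega,\omega')=n\|X_n(\omega)-X_n(\omega')\|$.

**CONDITION A.** Under $P_n$, the law of $Z_k$ given $(Z_1,\dots,Z_{k-1})=\omega$ is $p_k(\omega,dz)=\exp(g_k(\omega,z))\,p(dz)$. The Borel functions $g_k$ may depend on $n$, but for a fixed constant $K$,

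$$|g_k(\omega,z)|\le K,\qquad |g_k(\omega,z)-g_k(\omega',z)|\le \frac Kn\,\varrho(\omega,\omega'). \tag{2}$$

The case $K=0$ is the i.i.d. walk. The condition also covers Markov chains with $g_k=g(k/n,S_{k-1}/n,z)$, where $g$ is bounded and uniformly Lipschitz in its second argument. Their rate functions need not be convex.

Define

$$\Lambda_k(\omega,\alpha)=\log\int e^{\alpha\cdot z}p_k(\omega,dz),\qquad p_k^\alpha(\omega,dz)=e^{\alpha\cdot z-\Lambda_k(\omega,\alpha)}p_k(\omega,dz).$$

A *sequential twisting* is a law on $\mathcal Z^n$ with transition kernels $p_k^{\alpha_k(\omega)}(\omega,\cdot)$, for Borel functions $\alpha_k\colon\mathcal Z^{k-1}\to\mathbf R^d$. It is equivalent to $P_n$, so its estimator is unbiased.

**THEOREM 1.** *Assume Condition A and fix $L>0$. There are finite constants $C_\nu$, depending only on $p,K,L$ and $\nu$, with the following property. For every $n$ and every $F\colon\mathcal Z^n\to\mathbf R$ with $|F(\omega)-F(\omega')|\le L\varrho(\omega,\omega')$, there is a sequential twisting $Q$ such that*

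$$m_\nu(e^F;Q)\le C_\nu\qquad\text{for all }\nu\ge2.$$

In particular we may take $F=n\Phi(X_n)$ for any $L$-Lipschitz $\Phi$ on $\mathcal X$, which is the large deviations scale. The choice $F=-Ln\operatorname{dist}(X_n,E)$ has $e^F\ge1_E$. Hence, for every Borel set $E$ with $P_n(E)>0$, there is a sequential twisting with

$$m_\nu(1_E;Q)\le C_\nu\,\kappa_n(E,L)^\nu,\qquad \kappa_n(E,L)=\frac{\mathrm E_{P_n}\exp(-Ln\operatorname{dist}(X_n,E))}{P_n(E)}. \tag{3}$$

The next results control $\kappa_n$.

**CONDITION B.** The laws of $X_n$ satisfy a large deviations principle on $\mathcal X$ with speed $n$ and good rate function $I$.

For i.i.d. steps this is Mogulskii's theorem [Dembo and Zeitouni (1998), Section 5.1]. For Markov chains see Dupuis and Ellis (1997), Chapter 6.

Write $I(E)=\inf_EI$. When $I(\bar E)<\infty$, the set $\Gamma$ of minimizers of $I$ over $\bar E$ is nonempty and compact. For a compact convex set $\mathcal V_0\subset\mathcal V$, let $\mathcal W(\mathcal V_0)$ be the compact set of absolutely continuous $w\in\mathcal X$ with $\dot w\in\mathcal V_0$ almost everywhere.

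Call a Borel set $E$ *regular* if $I(\bar E)<\infty$ and there are $\mathcal V_0$ and $\varepsilon\in(0,1)$ with the following property. For each $x\in E$ with $\operatorname{dist}(x,\Gamma)<\varepsilon$, there is a $w\in\mathcal W(\mathcal V_0)$ such that

$$(1-s)x+sy\in E\qquad\text{whenever }0\le s\le\varepsilon\text{ and }\|y-w\|\le\varepsilon. \tag{4}$$

This is a uniform interior cone condition near the most likely paths. It places no restriction on the rest of $E$, and $\Gamma$ may be infinite.

**THEOREM 2.** *Assume Conditions A and B, and let $E$ be regular. There are sequential twistings $Q_n$ such that*

$$\limsup_{n\to\infty}m_\nu(1_E;Q_n)<\infty\qquad\text{for all }\nu\ge2.$$

**REMARK 1.** Let $D(\cdot\|\cdot)$ denote relative entropy. By Jensen's inequality, $D(P_n(\cdot\mid E)\|Q_n)\le\log m_2(1_E;Q_n)$. By the chain rule, the left side is the expected sum of the $n$ relative entropies between the step laws of the conditioned walk and the twisted laws. Theorem 2 therefore contains a Gibbs conditioning principle for the whole path, with total error $O(1)$. The classical principle of Csiszár (1984) uses a fixed twist and has error $o(n)$. Broniatowski and Caron (2014) obtain sharp approximations of long initial segments when the conditioning is on a terminal sum.

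For level sets, the cone condition and Condition B can both be dropped at most levels.

**THEOREM 3.** *Assume Condition A and fix $a,\eta>0$. There are finite constants $C_\nu'$, depending only on $p,K,a,\eta$ and $\nu$, with the following property. Let $\Phi\colon\mathcal X\to\mathbf R$ be 1-Lipschitz, let $E_u=\{\Phi\ge u\}$, and let $n\ge1$. For every level $u$ with $P_n(E_u)\ge e^{-an}$, outside a set of Lebesgue measure at most $\eta$ that may depend on $n$ and $\Phi$, there is a sequential twisting with $m_\nu(1_{E_u};Q)\le C_\nu'$ for all $\nu\ge2$.*

At the logarithmic level no geometric assumption is needed.

**COROLLARY 1.** *Assume Conditions A and B. If $E$ is Borel and $I(E^o)=I(\bar E)<\infty$, there is a sequence of sequential twistings that is $\nu$-efficient for every $\nu\ge2$.*

## 3. Sample path probabilities

We begin with two criteria for regularity.

**PROPOSITION 1.** *Assume Condition B, and let $E$ be Borel with $I(\bar E)<\infty$. Each of the following implies that $E$ is regular.*

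(i) *$E$ is convex and its interior meets some $\mathcal W(\mathcal V_0)$.*

(ii) *$\Gamma$ is contained in some $\mathcal W(\mathcal V_0)$, and there are $c,C>0$ such that for each $x\in E$ with $\operatorname{dist}(x,\Gamma)<c$, there is a $C$-Lipschitz path $h\in\mathcal X$ with $x+sh'\in E$ whenever $0\le s\le c$ and $\|h'-h\|\le c$.*

**PROOF.** In case (i), take a single $w\in\mathcal W(\mathcal V_0)$ in the interior of $E$.

In case (ii), choose $\sigma\in(0,1)$ so small that the closed $\sigma C$-neighborhood $\mathcal V_1$ of $\mathcal V_0$ lies in $\mathcal V$. Take $\varepsilon<\min(1,c\sigma/2)$. Given $x$, choose $\gamma\in\Gamma$ with $\|x-\gamma\|<\varepsilon$ and put $w=\gamma+\sigma h\in\mathcal W(\mathcal V_1)$. If $\|y-w\|\le\varepsilon$, then $(1-s)x+sy=x+s\sigma h'$ with $\|h'-h\|\le2\varepsilon/\sigma\le c$. This gives (4). □

Suppose that $\Gamma\subset\mathcal W(\mathcal V_0)$, so that the most likely paths avoid extreme velocities. Then (ii) applies to every set that is locally the epigraph of a Lipschitz function, because $\Gamma$ is compact and Lipschitz paths are dense in $\mathcal X$.

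Under the same assumption, (ii) applies to the event of hitting a moving target,

$$E=\{x\colon x(t)\in A_t\text{ for some }t\in[0,1]\}.$$

We require that $E$ be Borel, that $A_t$ stay away from the origin for small $t$, and that each point of each $A_t$ be the vertex of a circular cone in $A_t$ of fixed height and aperture. Paths near $\Gamma$ cannot hit the target before some time $t_0>0$. We may therefore take $h(t)=\min(t/t_0,1)v$, where $v$ is the axis of the cone at a hitting point.

Taking $A_t=[e(t),\infty)$, with $e$ lower semicontinuous and $e(0)>0$, gives the level crossing problem of Sadowsky (1996). Provided the most likely paths avoid extreme velocities, all relative moments can be kept bounded. No saddle point condition is needed, and the optimal crossing time need not be unique.

Theorem 3 also applies to systems driven by the walk. For example, let a particle have position $Y(t)=\int_0^t\dot Y(s)\,ds$ and velocity $\dot Y(t)=\int_0^tA(Y(s))\,ds+X_n(t)$, where $A$ is a Lipschitz acceleration field. By Gronwall's inequality, any Lipschitz functional of the trajectory is a Lipschitz functional of $X_n$.

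We now show that dependence on the past is essential, even in the presence of a dominating point. Let the steps be i.i.d. and uniform on $\{-1,0,1\}$. Fix $a\in(0,1)$ and put

$$E=\Big\{x\colon x(1)-a\ge\sup_{t\le1/2}|x(t)-at|\Big\}. \tag{5}$$

This closed convex set lies in the half-space $\{x(1)\ge a\}$, and it contains the path $\gamma(t)=at$, which minimizes $I$ over that half-space. Thus $\gamma$ is a dominating point. The interior of $E$ contains the path $bt$ for $a<b<1$, so Theorem 2 applies by Proposition 1(i).

**PROPOSITION 2.** *For this walk and the set (5), there is a $c>0$ such that, for all large $n$, every mixture $Q$ of simple twistings satisfies $m_2(1_E;Q)\ge\exp(cn^{1/3})$.*

**PROOF.** Let $P^\theta$ be the i.i.d. twisting under which the steps have mean $a$, where $\theta>0$. Put $\tilde S_k=S_k-ak$ and $r=n^{1/3}$. Then $dP_n/dP^\theta=\exp(-nI(\gamma)-\theta\tilde S_n)$.

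We use the small deviations theorem of Mogulskii (1974). For a centered i.i.d. walk with step variance $\sigma^2\in(0,\infty)$, if $r\to\infty$ and $r=o(\sqrt N)$, then the logarithm of the probability of staying in $[-r,r]$ for $N$ steps is asymptotic to $-\pi^2\sigma^2N/(8r^2)$.

Thus $\max_{k\le\lceil n/2\rceil}|\tilde S_k|\le r$ has $P^\theta$-probability at least $e^{-Cr}$. Given this event, the Berry–Esseen theorem shows that $\tilde S_n\in[r,2r]$ with probability at least $n^{-1/2}$ for large $n$. Together the two events imply $X_n\in E$. Hence

$$P_n(E)\ge\exp(-nI(\gamma)-C_1r). \tag{6}$$

Put $C_2=(C_1+1)/\theta$ and $\zeta=P^\theta(Z_1=0)/2$. Divide the first half of the steps into $N=\lfloor n/(2m)\rfloor$ consecutive blocks of length $m=\lceil C_3r^2\rceil$, with $C_3$ to be chosen. Let $A$ be the event that $\max_{k\le n/2}|\tilde S_k|\le C_2r$ and that every block contains at least $\zeta m$ zero steps.

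On $E$ we have $\tilde S_n\ge0$, and we have $\tilde S_n>C_2r$ if the first requirement of $A$ fails. Hoeffding's inequality and (6) give

$$P_n(E\setminus A)\le e^{-nI(\gamma)}\big(e^{-\theta C_2r}+ne^{-2\zeta^2m}\big)=o(P_n(E)).$$

Now consider any simple twisting. The blocks are independent. On $A$, each block has at least $\zeta m$ zeros and its sum lies in a fixed interval of length $4C_2r$.

If the expected number of zeros in a block is less than $\zeta m/2$, the first property has probability at most $1/2$. Suppose instead that it is at least $\zeta m/2$. A twisted step is zero with some probability $q\le1/3$, so its variance is at least $q(1-q)\ge2q/3$. The block sum therefore has variance at least $\zeta m/3$. By the Berry–Esseen theorem, the second property has probability at most $1/2$ once $C_3$ is a large enough constant.

So $Q(A)\le2^{-N}$ for every simple twisting, and hence for every mixture. By the Cauchy–Schwarz inequality, $m_2(1_E;Q)\ge P_n(A\mid E)^2/Q(A)$. Since $N$ is of order $r$, the result follows. □

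By (6), $m_2(1_E;P^\theta)\le\exp(C_1n^{1/3})$. Thus the exponent $1/3$ is exact, and a logarithmically efficient scheme can need a stretched exponential number of samples.

## 4. Proofs

Write $Z_{<k}=(Z_1,\dots,Z_{k-1})$ and $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Let $\bar z$ and $\Sigma$ be the mean and covariance matrix of $p$. Then $\bar z\in\mathcal V$ and $\Sigma$ is invertible.

Our first lemma is the central one. A process with the same conditional means as a reference process can be moved close to the reference process in entropy, while its path moves by only about the square root of the entropy removed.

**LEMMA 1.** *Fix $H\ge1$ and $\eta>0$. There is a constant $C=C(p,H,\eta)$ with the following property. For $1\le k\le n$, let $\mu_k(\omega,\cdot)$ and $q_k(\omega,\cdot)$, $\omega\in\mathcal Z^{k-1}$, be Borel transition kernels whose $p$-densities lie between $1/H$ and $H$. Suppose that $\mu_k(\omega,\cdot)$ and $q_k(\omega,\cdot)$ always have the same mean. Let $\mu$ and $Q$ be the laws they generate, and put $G=D(\mu\|Q)$.*

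*Then there is a process $(Z_k,Z_k')$ in $\mathcal Z\times\mathcal Z$ such that $Z$ has law $\mu$ and, if $q_k'$ is the conditional law of $Z_k'$ given $(Z_{<k},Z'_{<k})$,*

(a) $\mathrm E[Z_k-Z_k'\mid\mathcal F_{k-1}]=0$ *for each $k$;*

(b) $\sum_k\mathrm E\,D\big(q_k'\,\|\,q_k(Z_{<k},\cdot)\big)\le\eta G$;

(c) $\mathrm E\,\varrho(Z,Z')^2\le C(1+G)$.

**REMARK 2.** Maximal coupling of the steps gives (a) and (b), but the difference of the two walks can then have variance of order $\sqrt{nG}$. We add a weak restoring drift and a barrier. The drift must point toward the conditional mean of the difference given $Z$, rather than toward zero, in order to preserve (a).

**PROOF OF LEMMA 1.** Put $\zeta(y)=\Sigma^{-1}(y-\bar z)$. Choose $\beta\in(0,1]$ such that $3\beta\max_{\mathcal Z}|\zeta|\le1/(2H^2)$. Set

$$B=R^2/\beta,\qquad N=\max(4,16R/\beta),\qquad r_0\ge\max(1,\,4R,\,8R^2/\beta,\,8RB/\beta).$$

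The constant $r_0$ will be fixed at the end. As the process is constructed, define

$$\Delta_k=\sum_{j\le k}(Z_j-Z_j'),\qquad M_k=\mathrm E[\Delta_k\mid\mathcal F_k],\qquad W_k=\mathrm E[|\Delta_k-M_k|^2\mid\mathcal F_k],$$

and $r_k=r_0+N\max_{j\le k}|M_j|$. We shall maintain the bounds

$$|\Delta_k|\le r_k,\qquad W_k\le Br_k, \tag{7}$$

which hold at $k=0$. Suppose that they hold at time $k-1$, and write $\Delta,M,W,r$ for the values at that time.

*The transition.* Let $u$ and $v$ be the $p$-densities of $\mu_k(Z_{<k},\cdot)$ and $q_k(Z_{<k},\cdot)$. Let $h_k$ be the relative entropy of the first law with respect to the second, so that $\sum_k\mathrm Eh_k=G$. Put $\delta=\|u-v\|_2$, with norms taken in $L^2(p)$. Then $\delta\le H$, and

$$h_k\ge\int(\sqrt u-\sqrt v)^2dp\ge\frac{\delta^2}{4H}. \tag{8}$$

Given the whole joint past, draw $Z_k$ from $\mu_k(Z_{<k},\cdot)$. It follows that $\Delta$ has the same conditional law given $\mathcal F_k$ as given $\mathcal F_{k-1}$. If $\delta=0$, put $Z_k'=Z_k$; all the estimates below are then trivial. Otherwise, define

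$$a=(u-v)_++\delta/H^2,\qquad b=(v-u)_++\delta/H^2.$$

We have $a\le u$, $a-b=u-v$ and $\|a\|_2,\|b\|_2\le2\delta$. The measures $a\,dp$ and $b\,dp$ have the same mass $\lambda\le2\delta$. Because $\mu_k$ and $q_k$ have equal means, they also have the same barycenter $\bar y$.

For $|t|\le3\beta$, put $b_t=b+\lambda\,t\cdot\zeta$. Since $b/\lambda\ge1/(2H^2)$, we have $0\le b_t\le2b$. Moreover, $b_t/\lambda$ is a probability density with mean $\bar y+t$. We use

$$t=s+\beta(\Delta-M)/r,$$

where $s$ is an $\mathcal F_{k-1}$-measurable vector with $|s|\le\beta$, chosen below. By (7), $|t|\le3\beta$.

With probability $\tau(Z_k)$, where $\tau=a/u$, propose a point $Y$ drawn from $b_t/\lambda$. Accept it, setting $Z_k'=Y$, if $|\Delta+Z_k-Y|\le r$. If there is no proposal or the proposal is rejected, set $Z_k'=Z_k$. This preserves the first bound in (7).

A proposal can be rejected only on the event $\mathcal E=\{|\Delta|>r-R\}$. Both $|M|$ and $R$ are at most $r/4$, so $|\Delta-M|\ge r/2$ on $\mathcal E$. Hence

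$$\theta:=\mathrm P(\mathcal E\mid\mathcal F_{k-1})\le4W/r^2\le4B/r_0. \tag{9}$$

*The choice of $s$.* Let

$$\chi(z)=\int(z-y)\,1\{|\Delta+z-y|>r\}\,\frac{b_t(y)}\lambda\,p(dy).$$

This is affine in $s$, and $|\chi|\le R1_{\mathcal E}$. With $\xi=Z_k-Z_k'$,

$$\mathrm E[\xi\mid Z_{<k},Z'_{<k},Z_k]=\tau(Z_k)\big(Z_k-\bar y-t-\chi(Z_k)\big). \tag{10}$$

Averaging gives $\mathrm E[\xi\mid\mathcal F_{k-1}]=-\lambda(s+\Theta(s))$, where

$$\Theta(s)=\mathrm E\Big[\lambda^{-1}\int\chi\,a\,dp\;\Big|\;\mathcal F_{k-1}\Big].$$

The map $\Theta$ is affine, and $|\Theta(s)|\le R\theta\le\beta/2$ for $|s|\le\beta$. Its linear part therefore has norm at most $1/2$. So $s=-\Theta(s)$ has a unique solution in this ball. The solution is $\mathcal F_{k-1}$-measurable and satisfies $|s|\le R\theta$. We use this $s$, and (a) follows.

*The conditional variance.* A rejected displacement $j=Z_k-Y$ satisfies $|\Delta+j|>r\ge|\Delta|$, so $\Delta\cdot j>-R^2/2$. Therefore

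$$-(\Delta-M)\cdot j\le R^2/2+Rr/N\le\beta r/8.$$

By (9),

$$-\mathrm E[(\Delta-M)\cdot\chi(Z_k)\mid\mathcal F_k]\le\theta\beta r/8\le\beta W/(2r).$$

Take the inner product of (10) with $\Delta-M$ and condition on $\mathcal F_k$. The term $Z_k-\bar y-s$ is $\mathcal F_k$-measurable and drops out. We obtain

$$\mathrm E[(\Delta-M)\cdot\xi\mid\mathcal F_k]\le-\tau(Z_k)\,\beta W/(2r).$$

Also $\mathrm E[|\xi|^2\mid\mathcal F_k]\le\tau(Z_k)R^2$. Writing $\tau$ for $\tau(Z_k)$, we conclude that

$$W_k\le\mathrm E[|\Delta-M+\xi|^2\mid\mathcal F_k]\le\Big(1-\frac{\tau\beta}r\Big)W+\frac{\tau\beta}r\,Br\le Br.$$

Since $r\le r_k$, this proves (7) at time $k$ and completes the construction.

*The entropy.* The density of $q_k'$ is

$$u-a+b_t+\psi=v+\lambda\,t\cdot\zeta+\psi.$$

Here $\psi$ accounts for rejections, which return mass from the proposed points to the original ones. Thus $-2b\le\psi\le a$, and $\psi=0$ off $\mathcal E$. Relative entropy is at most the chi-square divergence, so

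$$D(q_k'\|q_k)\le H\|\lambda\,t\cdot\zeta+\psi\|_2^2\le C'\delta^2(|t|^2+1_{\mathcal E}),$$

where $C'$ depends only on $p$ and $H$. Moreover,

$$\mathrm E[|t|^2\mid\mathcal F_{k-1}]=|s|^2+\beta^2W/r^2\le R^2\theta+B/r_0.$$

With (8) and (9), this gives $\mathrm E[D(q_k'\|q_k)\mid\mathcal F_{k-1}]\le C''h_k/r_0$, where $C''$ again depends only on $p$ and $H$. Fixing $r_0\ge C''/\eta$ proves (b).

*The distance.* We have $M_k-M_{k-1}=\mathrm E[\xi\mid\mathcal F_k]$. By (a), $M_k$ is a martingale, and its increments are bounded by $R\tau(Z_k)$. By (8),

$$\mathrm E[\tau(Z_k)^2\mid\mathcal F_{k-1}]=\int\frac{a^2}u\,dp\le4H\delta^2\le16H^2h_k.$$

Doob's inequality gives $\mathrm E\max_k|M_k|^2\le64R^2H^2G$. By (7), $\varrho(Z,Z')\le r_0+N\max_k|M_k|$, and (c) follows. □

Now let $F$ be as in Theorem 1, and fix $\nu\ge2$. Put $U_n=V_n=F$. For $\omega\in\mathcal Z^{k-1}$, define recursively

$$V_{k-1}(\omega)=\log\int e^{V_k(\omega,z)}p_k(\omega,dz),\qquad U_{k-1}(\omega)=\frac1\nu\inf_\alpha\varphi_k(\omega,\alpha), \tag{11}$$

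where

$$\varphi_k(\omega,\alpha)=\log\int\exp\big(\nu U_k(\omega,z)-(\nu-1)[\alpha\cdot z-\Lambda_k(\omega,\alpha)]\big)\,p_k(\omega,dz).$$

**LEMMA 2.** *All $U_k$ and $V_k$ are $(L+K)$-Lipschitz for $\varrho$. The infimum in (11) is attained at a unique point $\alpha_k(\omega)$, which is continuous in $\omega$. The kernels*

$$q_k=p_k^{\alpha_k},\qquad \mu_k=e^{\nu(U_k-U_{k-1})}\Big(\frac{dp_k}{dq_k}\Big)^{\nu}q_k \tag{12}$$

*satisfy the hypotheses of Lemma 1, with $H$ depending only on $p,K,L$ and $\nu$.*

**PROOF.** Appending the same step to two histories does not change their distance. By (2), replacing $\omega$ by $\omega'$ changes $g_k$, and hence $\Lambda_k$, by at most $K\varrho(\omega,\omega')/n$. So each step of either recursion increases the Lipschitz constant by at most $K/n$. This proves the first claim. In particular, $U_k(\omega,\cdot)$ and $V_k(\omega,\cdot)$ have oscillation at most $(L+K)R$ on $\mathcal Z$.

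The function $\varphi_k$ is jointly continuous, and it is smooth and strictly convex in $\alpha$. Let $\Lambda_0(\alpha)=\log\int e^{\alpha\cdot(z-\bar z)}p(dz)$, which tends to infinity with $|\alpha|$. By (2) and Jensen's inequality,

$$\varphi_k(\omega,\alpha)\ge\nu\min_zU_k(\omega,z)-\nu K+(\nu-1)\Lambda_0(\alpha).$$

On the other hand, $\varphi_k(\omega,0)\le\nu\max_zU_k(\omega,z)$. Hence there is a unique minimizer, and it lies in the compact set $\{\Lambda_0\le2(L+K)R+2K\}$. Uniqueness and compactness give its continuity in $\omega$.

By (11), $\mu_k$ is a probability kernel. The bounds on $\alpha_k$ and on the oscillation of $U_k$ give the density bounds. Finally, the gradient of $\varphi_k$ at $\alpha_k$ is $\nu-1$ times the difference between the means of $q_k$ and $\mu_k$. These means are therefore equal. □

Let $Q$ and $\mu$ be the laws generated by (12). Multiplying over $k$ gives

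$$\frac{d\mu}{dQ}=e^{\nu(F-U_0)}\Big(\frac{dP_n}{dQ}\Big)^\nu. \tag{13}$$

Integrating against $Q$ shows that $m_\nu(e^F;Q)=\exp(\nu(U_0-V_0))$.

**LEMMA 3.** *There is a constant $c_\nu\ge0$, depending only on $p,K,L$ and $\nu$, such that $U_k(\omega)-V_k(\omega)\le c_\nu$ for all $k$ and $\omega$.*

**PROOF.** For $k=n$ there is nothing to prove. For $k<n$ and fixed $\omega$, the remaining steps satisfy Condition A with $n-k$ in place of $n$, and $F(\omega,\cdot)$ is $L$-Lipschitz. So it suffices to take $k=0$.

Put $G=D(\mu\|Q)$ and $J=\mathrm E_\mu\log(dQ/dP_n)$. Taking logarithms in (13) and integrating against $\mu$, we get

$$\mathrm E_\mu F-J=U_0+G/\nu. \tag{14}$$

Construct $(Z,Z')$ by Lemma 1 with $\eta=1/(2\nu)$, and set

$$\Psi_k=\sum_{j\le k}\log\frac{dq_j'}{dp_j(Z'_{<j},\cdot)}(Z_j').$$

By (11), $\exp(V_k(Z_1',\dots,Z_k')-\Psi_k)$ is a supermartingale for the joint history. Jensen's inequality then gives

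$$V_0\ge\mathrm EF(Z')-\mathrm E\Psi_n. \tag{15}$$

With $q_j,\alpha_j$ and $\Lambda_j$ evaluated at the history $Z_{<j}$, the $j$th term of $\Psi_n$ equals

$$\log\frac{dq_j'}{dq_j}(Z_j')+\big[\alpha_j\cdot Z_j'-\Lambda_j(\alpha_j)\big]+\big[g_j(Z_{<j},Z_j')-g_j(Z'_{<j},Z_j')\big].$$

By Lemma 1(b), the first terms have total expectation at most $\eta G$. Since $\alpha_j$ is $\mathcal F_{j-1}$-measurable, Lemma 1(a) lets us replace $Z_j'$ by $Z_j$ in the expectation of the second terms. Their total expectation is therefore $J$. By (2), the third terms sum to at most $K\varrho(Z,Z')$.

We also have $F(Z')\ge F(Z)-L\varrho(Z,Z')$. Combining these bounds with (14), (15) and Lemma 1(c), we obtain

$$U_0-V_0\le(L+K)\,\mathrm E\varrho(Z,Z')-\Big(\frac1\nu-\eta\Big)G\le(L+K)\sqrt{C(1+G)}-\frac G{2\nu}. \tag{16}$$

The right side is bounded above over all $G\ge0$. □

**PROOF OF THEOREM 1.** Lemma 3 gives a twisting for each $\nu$. We combine these by moving to a higher exponent whenever the weight becomes large.

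Let $\pi=e^{F-V_0}P_n$. Its kernels are $\pi_k=e^{V_k-V_{k-1}}p_k$, and

$$m_\nu(e^F;Q)=\mathrm E_\pi[(d\pi/dQ)^{\nu-1}].$$

For $j\ge1$, let $q_k^{(j)}$ be the kernels of Lemma 2 for the exponent $2j+1$, and put $B_j=\exp((2j+1)c_{2j+1})$. The conditional form of (13) and Lemma 3 give, for every time $t$ and every history,

$$\mathrm E_\pi\Big[\prod_{k=t+1}^n\Big(\frac{d\pi_k}{dq_k^{(j)}}\Big)^{2j}\;\Big|\;\mathcal F_t\Big]\le B_j. \tag{17}$$

Each factor has conditional $\pi$-mean at least 1, so the partial products form a submartingale. Thus (17) remains true when $n$ is replaced by a stopping time between $t$ and $n$.

Choose $T_j\ge1$ with $B_jT_j^{-j}\le1/(2B_{j+1})$. Define $Q$ in stages. Stage $j$ uses the kernels $q_k^{(j)}$. It ends when the product of the ratios $d\pi_k/dq_k^{(j)}$ accumulated during the stage first exceeds $T_j$, or at time $n$. Call the final value of this product $Y_j$. If steps remain, stage $j+1$ begins. Then $Q$ is a sequential twisting, and $d\pi/dQ$ is the product of the $Y_j$ over the stages that occur.

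Fix $s=\nu-1$. For $j\ge s$, conditionally on the history at the start of stage $j$, (17) gives

$$\mathrm E_\pi[Y_j^s]\le B_j,\qquad \mathrm E_\pi[Y_j^s;\,Y_j>T_j]\le B_jT_j^{s-2j}\le\frac1{2B_{j+1}}.$$

For each of the finitely many $j<s$, Lemma 2 bounds the one-step ratios. So $Y_j$ is at most a constant multiple of $T_j$.

If there are exactly $i$ stages, then $Y_j>T_j$ for all $j<i$. By successive conditioning, this event contributes at most $C2^{-i}$ to $\mathrm E_\pi[(d\pi/dQ)^s]$, where $C$ depends only on $p,K,L$ and $\nu$. Summing over $i$ finishes the proof. □

For Theorem 2 we show that paths near $E$ can be moved into $E$ by resampling a few steps.

**LEMMA 4.** *Assume Conditions A and B. Let $E$ be regular, with $\varepsilon$ as in (4), and put $E'=\{x\in E\colon\operatorname{dist}(x,\Gamma)<\varepsilon\}$. There are constants $C$ and $t_0$ such that, for all large $n$ and all $t\in[t_0,\varepsilon n]$,*

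$$P_n\Big(\operatorname{dist}(X_n,E')<\frac{\varepsilon t}{8n}\Big)\le Ce^{Ct}P_n(E). \tag{18}$$

**PROOF.** Take a finite $\varepsilon/2$-net of $\mathcal W(\mathcal V_0)$. For $w$ in the net, let $E_w$ be the set of $x\in E'$ such that $(1-s)x+sy\in E$ whenever $0\le s\le\varepsilon$ and $\|y-w\|\le\varepsilon/2$. These sets cover $E'$. It therefore suffices to bound the probability of the event

$$A=\{\operatorname{dist}(X_n,E_w)<\varepsilon t/(8n)\}.$$

The mean map of the exponential family generated by $p$ is a homeomorphism from $\mathbf R^d$ onto $\mathcal V$. So there are probability densities $h_k$, bounded by a constant $H_0$ depending only on $p$ and $\mathcal V_0$, whose means are $n[w(k/n)-w((k-1)/n)]$.

Put $s=t/n$, and let $Z$ have law $p^{\otimes n}$. Form $\tilde Z$ by replacing each $Z_k$, independently with probability $s$, by a fresh sample from $h_k\,dp$. The law of $\tilde Z$ is at most $(1+sH_0)^np^{\otimes n}\le e^{H_0t}p^{\otimes n}$.

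Given $Z$, the mean of $X_n(\tilde Z)$ is $(1-s)X_n(Z)+sw_n$, where $w_n$ is the polygonal interpolant of $w$ and $\|w_n-w\|\le R/n$. Each $\tilde Z_k$ has conditional variance at most $sR^2$. Let $t_0=256R^2/\varepsilon^2$. By Kolmogorov's inequality, $X_n(\tilde Z)$ is within $\varepsilon s/8$ of its conditional mean with probability at least $3/4$. By Markov's inequality, at most $4t$ steps are replaced with probability at least $3/4$. Let $\mathcal G$ be the event that both hold, so that $\mathrm P(\mathcal G\mid Z)\ge1/2$.

On $A\cap\mathcal G$ we can write $X_n(\tilde Z)=(1-s)x+sy$, with $x\in E_w$ and

$$\|y-w\|\le\varepsilon/8+\varepsilon/8+R/n\le\varepsilon/2$$

for large $n$. Hence $X_n(\tilde Z)\in E$.

Let $f=dP_n/dp^{\otimes n}$. By (2), replacing at most $4t$ steps changes $\log f$ by at most $C_0t$, where $C_0=8K+4KR$. Therefore

$$\tfrac12P_n(A)\le\mathrm E[f(Z);A\cap\mathcal G]\le e^{C_0t}\,\mathrm E[f(\tilde Z);X_n(\tilde Z)\in E]\le e^{(C_0+H_0)t}P_n(E).$$

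Summing over the net proves (18). □

**PROOF OF THEOREM 2.** By (3), it suffices to find an $L$ for which $\kappa_n(E,L)$ is bounded for large $n$.

First take $t=\theta n$ in (18), with $0<\theta\le\varepsilon$. The event on the left says that $X_n$ lies in a fixed open set containing $\Gamma$. Applying the large deviations lower bound and letting $\theta\downarrow0$, we get

$$\liminf_{n\to\infty}n^{-1}\log P_n(E)\ge-I(\bar E). \tag{19}$$

Next consider the closed sets

$$B_\theta=\{x\colon\operatorname{dist}(x,E)\le\theta,\ \operatorname{dist}(x,\Gamma)\ge\varepsilon/2\}.$$

As $\theta\downarrow0$, they decrease to a subset of $\bar E\setminus\Gamma$. Since $I$ has compact level sets, we can fix $0<\theta\le\varepsilon^2/16$ with $I(B_\theta)>I(\bar E)$.

Let $n$ be large and let $1\le j\le\theta n+1$. If $\operatorname{dist}(X_n,\Gamma)<\varepsilon/2$ and $\operatorname{dist}(X_n,E)<j/n$, then $\operatorname{dist}(X_n,E')<j/n$. By (18) with $t=\max(t_0,8j/\varepsilon)$, this event has probability at most $C'e^{C'j}P_n(E)$. Splitting the expectation in (3) according to the integer part of $n\operatorname{dist}(X_n,E)$ gives

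$$\kappa_n(E,L)\le C'\sum_{j\ge1}e^{C'j-L(j-1)}+\frac{P_n(B_\theta)+e^{-L\theta n}}{P_n(E)}.$$

Choose $L>\max(C',I(\bar E)/\theta)$. The series converges. The last term tends to zero by (19) and the large deviations upper bound. □

**PROOF OF THEOREM 3.** Take $L=2a/\eta$ and $F_u=-Ln(u-\Phi(X_n))_+$. Then $F_u$ is $L$-Lipschitz for $\varrho$, and $e^{F_u}\ge1_{E_u}$. Put $\psi(u)=\mathrm E_{P_n}e^{F_u}$ and $T(u)=P_n(E_u)$.

The function $\psi$ is positive and Lipschitz, it equals 1 for all sufficiently negative $u$, and $\psi'=-Ln(\psi-T)$ almost everywhere. Let $u_1$ be the largest level with $T(u_1)\ge e^{-an}$. Since $\psi\ge T$,

$$\int_{-\infty}^{u_1}\Big(1-\frac{T(u)}{\psi(u)}\Big)du=-\frac{\log\psi(u_1)}{Ln}\le\frac aL=\frac\eta2.$$

The integrand is nonnegative, so the set of $u\le u_1$ with $\psi(u)>2T(u)$ has measure at most $\eta$. At every other level $u\le u_1$, Theorem 1 applied to $F_u$ gives $m_\nu(1_{E_u};Q)\le2^\nu C_\nu$. □

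**PROOF OF COROLLARY 1.** By Varadhan's lemma,

$$\lim_{n\to\infty}n^{-1}\log\kappa_n(E,L)=I(\bar E)-\inf_x\{I(x)+L\operatorname{dist}(x,E)\}.$$

The right side tends to zero as $L\to\infty$, because $I$ is good. As $\kappa_n(E,L)$ decreases in $L$, we have $\log\kappa_n(E,L_n)=o(n)$ for any sequence $L_n\to\infty$. Let $L_n$ grow so slowly that the corresponding constants satisfy $\log C_\nu=o(n)$ for each integer $\nu$, and apply (3). Other values of $\nu$ follow because $m_\nu$ is nondecreasing in $\nu$. □

## 5. Discussion and conclusion

For Gaussian steps, Lemma 1 can be replaced by a known inequality, and the constant becomes explicit and independent of the dimension.

**PROPOSITION 3.** *Let the steps be i.i.d. standard Gaussian vectors, and let $F$ be $L$-Lipschitz for $\varrho$. For each $\nu\ge2$ there is a sequential twisting $Q$, depending on $\nu$, with $m_\nu(e^F;Q)\le\exp(2\nu^2L^2)$.*

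**PROOF.** Use the recursion (11), in which each $U_k$ is now $L$-Lipschitz. Completing the square gives

$$\varphi_k(\omega,\alpha)-\varphi_k(\omega,0)\ge\nu(\nu-1)\big(|\alpha|^2/2-L|\alpha|\big).$$

So the minimizer exists and $|\alpha_k|\le2L$. As before, $\mu_k$ and $q_k$ have the same mean, $G$ is finite, and (13) holds.

Talagrand (1996) proved that any law on $\mathbf R^d$ can be coupled with a Gaussian law of identity covariance so that the mean squared distance is at most twice the relative entropy. His coupling is built from conditional quantile transforms, so it is measurable in the two laws. Use it to couple $\mu_k(Z_{<k},\cdot)$ with $q_k(Z_{<k},\cdot)$ at each step.

Then (a) and (b) of Lemma 1 hold with $\eta=0$. The difference of the two walks is a martingale, so Doob's inequality gives $\mathrm E\varrho(Z,Z')^2\le8G$. The argument for (16) now yields $U_0-V_0\le L\sqrt{8G}-G/\nu\le2\nu L^2$. □

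Some assumption on the step law is necessary, and the existence of all exponential moments is not enough.

**PROPOSITION 4.** *There is a step law on $\mathbf R$ with all exponential moments for which the conclusion of Theorem 1 fails, with i.i.d. steps, $L=1$ and $\nu=2$.*

**PROOF.** Let $p$ be symmetric, and let $|Z_1|=4^j$ with probability $w_j$ proportional to $\exp(-16^j)$, for $j\ge1$. Fix a large $j$, and put $b=4^{j-1}$ and $n=\lceil e^{-b}/w_j\rceil$. Let $A$ be the event that some step has modulus $4^j$. Then $P_n(A)\sim e^{-b}$ as $j\to\infty$.

A history in $A$ and a history outside $A$ differ by at least $3b$ in some step. Their distance is thus at least $3b/2$, so $F=b1_A$ is 1-Lipschitz.

Let $Q$ be any sequential twisting. Condition on the moduli of all the steps, and average $dP_n/dQ$ over the signs, starting with the last. Each sign produces a factor $e^{\Lambda_k(\alpha_k)}\cosh(\alpha_kZ_k)\ge1$. Since $F$ depends only on the moduli,

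$$m_2(e^F;Q)\ge\frac{\mathrm E_{P_n}e^{2F}}{(\mathrm E_{P_n}e^F)^2}\sim\frac{e^b}4,$$

which is unbounded in $j$. □

Our theorems bound the sample size, and leave open the cost of finding the twisting parameters. For a general path functional, the recursion (11) runs over entire histories. It reduces to an ordinary dynamic program when $F$ and the kernels depend on the path through a recursively updated statistic, such as the position and a running maximum.

Two facts are useful when the parameters are found numerically. First, for any $f\ge0$,

$$\mathrm E_Q\Big[\Big(f\frac{dP_n}{dQ}\Big)^\nu\Big]=\mathrm E_{P_n}\Big[f^\nu\exp\Big((\nu-1)\sum_k[\Lambda_k(\alpha_k)-\alpha_k\cdot Z_k]\Big)\Big],$$

which is convex in the functions $\alpha_k$. Under the hypotheses of Theorem 2, the value of this convex program is within a bounded factor of the value for the zero variance law.

Second, the parameters need not be exact. Suppose that $\hat Q$ uses parameters $\hat\alpha_k$ with $\sum_k|\hat\alpha_k-\alpha_k|^2\le B$ on every path. The Hessian of $\Lambda_k$ is bounded by $R^2$, so $\mathrm E_Q[(dQ/d\hat Q)^s]\le\exp(s(s+1)R^2B/2)$ for $s>0$. The Cauchy–Schwarz inequality then bounds $m_\nu(f;\hat Q)$ in terms of $m_{2\nu}(f;Q)$ and $B$. An accuracy of order $n^{-1/2}$ in each parameter therefore keeps every relative moment bounded.

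We have not treated Markov additive processes, whose twisted kernels involve an eigenfunction as well as a linear term. Whether Theorem 1 extends to them, and exactly which unbounded step laws it admits, remain open.
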